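# One Limited-Memory LDLᵀ Pattern for All Symmetric H-Matrices that Dominate a Given M-Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Classical comparison theorems transfer the existence and stability of incomplete factorizations from an M-matrix to the H-matrices that dominate it. We prove a comparison theorem for accuracy. Let $A$ be a symmetric M-matrix of order $n$, and let $K$ be any real matrix, possibly indefinite or unsymmetric, whose comparison matrix is entrywise at least $A$. In any ordering, if a sparsity pattern supports an approximation of the Cholesky factor of $A$ with relative error $\eta$, then it supports approximations of the triangular factors of $K$ with relative error at most $7\sqrt\eta$. The exponent $1/2$ is optimal. As a consequence, one ordering and one pattern with $O(n/\varepsilon^4)$ entries, computed from $A$ alone, give every symmetric $K$ of this family an incomplete LDLᵀ preconditioner that places all eigenvalues within $O(\varepsilon)$ of $\pm1$. If the KKT matrix of a convex quadratic program is an H-matrix at the smallest regularization used, a single pattern of linear size therefore serves all interior-point iterations. The entries of the factors solve a semidefinite program, and we do not give a fast method to compute them.

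**Key Words:** Preconditioning, Symmetric Quasi-Definite, H-Matrix, Incomplete Factorization, Comparison Theorem, Interior-Point Methods.

## 1 Introduction

A matrix is symmetric quasi-definite (SQD) if some symmetric permutation brings it to the form

$$K=\begin{bmatrix}E&C^T\\ C&-F\end{bmatrix}\tag{1.1}$$

with $E$ and $F$ symmetric and positive definite. Such a matrix has an LDLᵀ factorization in every ordering (Vanderbei, 1995). An interior-point method can therefore choose its ordering and allocate its factor once, before any barrier term is known. Orban (2013) proposes to replace the exact factors with limited-memory factors $\hat L$ and $\hat D$, hoping that the eigenvalues of

$$|\hat D|^{-1/2}\hat L^{-1}K\hat L^{-T}|\hat D|^{-1/2}\tag{1.2}$$

stay near $\pm1$. He proves that such factors exist when $K$ is an H-matrix, and assesses their quality by experiment. Two questions remain. How much memory does accuracy require? And can the ordering and the pattern still be fixed in advance, as they can for exact factors?

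We answer both questions for families of H-matrices with a common comparison bound. For a symmetric M-matrix $A$, let

$$\Omega(A):=\{K\in\mathbb R^{n\times n}:\ |k_{ii}|\ge a_{ii},\ \ |k_{ij}|\le|a_{ij}|\ \ (i\ne j)\}.\tag{1.3}$$

Members of $\Omega(A)$ may have arbitrary signs, arbitrarily large diagonal entries and arbitrarily weakened off-diagonal entries. The symmetric members are SQD.

Let $\operatorname{err}_P(K)$ be the smallest relative error with which the triangular factor of $K$ can be approximated on a pattern $P$ (Definition 2.2). Our main result, Theorem 4.2, is that in every ordering and for every pattern,

$$\operatorname{err}_P(K)\le 7\sqrt{\operatorname{err}_P(A)}\qquad\text{for all }K\in\Omega(A).\tag{1.4}$$

The bound involves neither the dimension nor a condition number, and the square root cannot be avoided. Note that $K$ may be chosen after $P$, and may even vanish at every off-diagonal position of $P$.

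It thus suffices to find a good pattern for one M-matrix. Theorem 5.4 gives an ordering and a pattern with $O(n/\varepsilon^4)$ entries on which every symmetric $K\in\Omega(A)$ has factors that put the spectrum of (1.2) within $O(\varepsilon)$ of $\pm1$. We also show that the exact factors of a symmetric H-matrix (1.1) satisfy, in every ordering,

$$\tfrac19\operatorname{blkdiag}(E,F)\preceq L|D|L^T\preceq 9\operatorname{blkdiag}(E,F),$$

where the block-diagonal matrix is permuted like $K$.

These results describe what a pattern can achieve. The factors that attain the bounds are obtained by convex optimization from the exact factors, not by the usual dropping recurrence. Memory is counted over the whole factor rather than per column.

Section 2 collects definitions and relates our error measure to eigenvalues. Section 3 bounds the exact factors. Section 4 proves (1.4) and its sharpness. Section 5 constructs the pattern. Section 6 treats interior-point methods and shows that a common graph cannot replace a common comparison bound. Open questions appear in §7.

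### 1.1 Related Research

Meijerink and van der Vorst (1977) prove that M-matrices have incomplete factorizations on every pattern. Manteuffel (1980) and Varga, Saff, and Mehrmann (1980) extend existence to H-matrices by comparison, and Messaoudi (1995) does the same for stability. Lin and Moré (1999) and Orban (2013) use comparison to establish existence under a memory limit. Scott and Tůma (2014) and Greif, He, and Liu (2017) develop further incomplete factorizations for indefinite systems. We know of no earlier comparison theorem for the relative accuracy attainable on a pattern.

The closest guarantees concern one matrix at a time. Kyng, Lee, Peng, Sachdeva, and Spielman (2016) show that positive definite diagonally dominant matrices, including complex and block versions, have constant-factor approximate Cholesky factorizations with $O(n)$ entries, computable in polynomial time. Kyng and Sachdeva (2016) compute factors of nearly linear size for Laplacians in nearly linear time, and Cohen et al. (2018) treat Eulerian directed Laplacians. In those works the pattern is built from the values of the matrix being factored. Proposition 5.3 below is a variant of the result of Kyng et al. in the stronger error measure that we need. The new feature of Theorem 5.4 is that one pattern serves the whole family, including its indefinite members.

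Meurant (2001) and Bellavia, De Simone, di Serafino, and Morini (2012) update incomplete factors cheaply under diagonal modifications. They do not provide a pattern of linear size with uniform accuracy.

Gill, Saunders, and Shinnerl (1996) analyze the stability of exact SQD factorizations. For general matrices with uniformly invertible leading blocks, Feischl (2022) bounds the spectral norms of the triangular factors by a power of $n$. Our bound on $\Omega(A)$ is independent of $n$.

The proof of (1.4) replaces vectors with their normalized tensor squares. Related devices appear in the work of Arora et al. (2008) on unique games and of Heiman, Schechtman, and Shraibman (2014) on matrix completion. Lemma 5.2 combines Maurey's averaging argument with a barrier in the style of Batson, Spielman, and Srivastava (2012) and Cohen, Musco, and Pachocki (2016).

### 1.2 Notation

Inequalities, absolute values and maxima of matrices are entrywise. We write $M\preceq N$ if $N-M$ is positive semidefinite. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The coordinate vectors are $e_j$, and $\mathbf 1$ is the vector of ones. The $j$-th row of a matrix $Y$, regarded as a vector, is $y_j$ or $(Y)_j$. All M-matrices are nonsingular, and $A$ always denotes a symmetric M-matrix.

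## 2 Background

**Definition 2.1** *An M-matrix has nonpositive off-diagonal entries and a nonnegative inverse. The comparison matrix $\mathcal M(K)$ has diagonal entries $|k_{ii}|$ and off-diagonal entries $-|k_{ij}|$. If $\mathcal M(K)$ is an M-matrix, $K$ is an H-matrix.*

We use three standard facts (Axelsson, 1994, Chapter 6):

1. A symmetric matrix with nonpositive off-diagonal entries is an M-matrix if and only if it is positive definite.
2. Principal submatrices and Schur complements of M-matrices are M-matrices.
3. If $B\ge A$ and $B$ has nonpositive off-diagonal entries, then $B$ is an M-matrix.

In particular, $\Omega(A)=\{K:\mathcal M(K)\ge A\}$ consists of H-matrices. For $K\in\Omega(A)$, put

$$\Sigma:=\operatorname{diag}(\operatorname{sign}k_{ii}),\qquad T_K:=\tfrac12(\Sigma K+K^T\Sigma).$$

The matrix $T_K$ belongs to $\Omega(A)$ and has a positive diagonal. Comparing term by term gives, for any matrix $Y$ with $n$ rows,

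$$\sum_{i,k}a_{ik}\,|\langle y_i,y_k\rangle|\le\operatorname{tr}(Y^TT_KY).\tag{2.1}$$

Hence $T_K$ is positive definite. If $K$ is symmetric, grouping indices by the sign of $k_{ii}$ gives the form (1.1) with $T_K=\operatorname{blkdiag}(E,F)$, so $K$ is SQD.

Whenever $K=LDU$ with $L$ and $U^T$ unit lower triangular and $D$ diagonal and nonsingular, we write

$$R_K:=|D|^{1/2}U,\qquad\text{so that}\qquad K=R_{K^T}^T\operatorname{sign}(D)\,R_K.\tag{2.2}$$

For symmetric $K$ we have $R_K^TR_K=L|D|L^T$. In particular, $R_A$ is the Cholesky factor of $A$.

**Definition 2.2** *A pattern $P$ is a list of sets with $j\in P_j\subseteq\{j,\dots,n\}$. Its size is $\sum_j(|P_j|-1)$. A matrix $\hat R$ has pattern $P$ if $\hat r_{ji}=0$ whenever $i\notin P_j$. We define*

$$\operatorname{err}_P(K):=\min\{\|I-\hat RR_K^{-1}\|:\ \hat R\text{ has pattern }P\}.\tag{2.3}$$

Thus $P_j$ lists the positions allowed in column $j$ of the lower triangular factor. Problem (2.3) is a semidefinite program. Its value is at most $1$, as $\hat R=0$ shows.

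**Lemma 2.3** *Let $K$ be symmetric with $\operatorname{err}_P(K)\le\varepsilon<1$. There are a unit lower triangular $\hat L$, with $\hat L^T$ of pattern $P$, and a diagonal $\hat D$ such that every eigenvalue $\lambda$ of (1.2) satisfies*

$$(1+\varepsilon)^{-2}\le|\lambda|\le(1-\varepsilon)^{-2}.\tag{2.4}$$

*In exact arithmetic, $2k$ iterations of MINRES on (1.2) multiply the residual norm by at most $2(2\varepsilon)^k$.*

**Proof.** Let $\hat R$ attain (2.3) and put $G:=\hat RR_K^{-1}$. The singular values and the diagonal entries of $G$ lie in $[1-\varepsilon,1+\varepsilon]$, so $\hat R$ has a positive diagonal. Write $\hat R=|\hat D|^{1/2}\hat L^T$ with $\operatorname{sign}(\hat D)=\operatorname{sign}(D)$. Then (1.2) equals the symmetric matrix $G^{-T}\operatorname{sign}(D)G^{-1}$, whose singular values obey (2.4).

For a spectrum in $[-b,-a]\cup[a,b]$, Chebyshev polynomials in $\lambda^2$ give the residual factor $2((b-a)/(b+a))^k$ (Greenbaum, 1997, §3.1). Here $(b-a)/(b+a)=2\varepsilon/(1+\varepsilon^2)$. □

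For definite matrices the converse holds up to a logarithm. This is known (Drmač, Omladič, and Veselić, 1994; Edelman and Mascarenhas, 1995), and we recall the argument.

**Lemma 2.4** *Let $n\ge2$, and let $\hat R$ have pattern $P$ and a positive diagonal. If $(1-\eta)A\preceq\hat R^T\hat R\preceq(1+\eta)A$ with $\eta\le\frac12$, then $\operatorname{err}_P(A)\le3\eta\lceil\log_2n\rceil$.*

**Proof.** The upper triangular matrix $G:=\hat RR_A^{-1}$ satisfies $\|G^TG-I\|\le\eta$. Its diagonal entries are positive eigenvalues, so they lie within $\eta$ of $1$.

The strict lower triangle of $G^T$ is that of $G^T-G^{-1}=(G^TG-I)G^{-1}$, a matrix of norm at most $\sqrt2\eta$. Repeated bisection splits a strict triangle into $\lceil\log_2n\rceil$ parts, each made of submatrices on disjoint rows and columns. Each part has norm at most $\sqrt2\eta$. Therefore $\|I-G\|\le\eta+\sqrt2\eta\lceil\log_2n\rceil$. □

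## 3 Stability Considerations

We first show that elimination preserves an entrywise interval centered at an M-matrix.

**Lemma 3.1** *Let $A$ and $B$ be symmetric M-matrices, and let $|K-B|\le B-A$. Then $K$ has an LDU factorization with positive pivots, and*

$$|R_K-R_B|\le R_B-R_A.\tag{3.1}$$

**Proof.** Call a triple $(\alpha,\beta,\gamma)$ *nested* if $\beta\ge0$ and $|\gamma-\beta|\le\alpha-\beta$. The componentwise product of two nested triples is nested, because

$$|\gamma\gamma'-\beta\beta'|\le\beta|\gamma'-\beta'|+\beta'|\gamma-\beta|+|\gamma-\beta||\gamma'-\beta'|\le\alpha\alpha'-\beta\beta'.$$

By assumption, $(-a_{il},-b_{il},-k_{il})$ is nested for $i\ne l$, and $0<a_{11}\le k_{11}\le2b_{11}-a_{11}$. For $\phi(s)=s^{-1}$ or $\phi(s)=s^{-1/2}$, monotonicity and convexity give

$$\phi(a_{11})\ge\phi(k_{11})\ge\phi(2b_{11}-a_{11})\ge2\phi(b_{11})-\phi(a_{11}).$$

Hence $(\phi(a_{11}),\phi(b_{11}),\phi(k_{11}))$ is nested.

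The off-diagonal entries in the first row of $R_K$ are $k_{1i}k_{11}^{-1/2}$, so they satisfy (3.1) by the product rule. The diagonal entry satisfies (3.1) because concavity gives $\sqrt{a_{11}}\le\sqrt{k_{11}}\le2\sqrt{b_{11}}-\sqrt{a_{11}}$.

For $i,l>1$, the product rule also shows that

$$\left(\frac{a_{i1}a_{1l}}{a_{11}},\ \frac{b_{i1}b_{1l}}{b_{11}},\ \frac{k_{i1}k_{1l}}{k_{11}}\right)$$

is nested. The Schur complements $A'$, $B'$, $K'$ of the first pivots therefore satisfy $|K'-B'|\le B'-A'$. Since $A'$ and $B'$ are symmetric M-matrices, induction completes the proof. □

**Theorem 3.2** *Every $K\in\Omega(A)$ has an LDU factorization with $\operatorname{sign}(D)=\Sigma$. The factors $R:=R_K$ and $Q:=R_A$ satisfy*

$$r_{jj}\ge q_{jj},\qquad|r_{ji}|\le-q_{ji}\quad(i>j),\tag{3.2}$$

$$\tfrac19T_K\preceq R^TR\preceq9\,T_K.\tag{3.3}$$

**Proof.** Assume first that $K$ has a positive diagonal. Then $K\ge A$ and $K^T\ge A$. Let

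$$B:=\tfrac12\big(A+\max(K,K^T)\big).$$

This matrix is symmetric, has nonpositive off-diagonal entries, and satisfies $A\le B\le T_K$. It is therefore an M-matrix. Since $A\le K\le2B-A$, Lemma 3.1 applies and gives $Q\le R\le2R_B-Q$. The off-diagonal entries of $R_B$ are nonpositive, so (3.2) follows.

For $x\ge0$, (3.1) gives $|Rx-R_Bx|\le(R_B-Q)x$. Consequently

$$\|Rx\|\le2\|R_Bx\|+\|Qx\|=2(x^TBx)^{1/2}+(x^TAx)^{1/2}\le3(x^TT_Kx)^{1/2}.$$

For general $x$, choose a diagonal sign matrix $\Delta$ with $\Delta x\ge0$. Apply the last inequality to $\Delta x$ and $\Delta K\Delta\in\Omega(A)$, whose factor is $\Delta R\Delta$ and whose symmetric part is $\Delta T_K\Delta$. This proves the upper bound in (3.3).

If the diagonal of $K$ has arbitrary signs, apply the above to $\Sigma K$. Changing the signs of rows changes the signs of the corresponding pivots and leaves $U$, $|D|$ and $T_K$ unchanged.

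It remains to prove the lower bound. We have $K^T\in\Omega(A)$ and $(\Sigma x)^TT_{K^T}(\Sigma x)=x^TT_Kx$. By (2.2) and the upper bound for $K^T$,

$$x^TT_Kx=x^T\Sigma Kx=(R_{K^T}\Sigma x)^T\Sigma Rx\le3(x^TT_Kx)^{1/2}\|Rx\|.\qquad\square$$

Inequalities (3.2) are the classical comparison. The additional fact that we need is (3.3). The hypotheses are invariant under simultaneous symmetric permutation of $A$ and $K$, so this theorem and those of the next section hold in every ordering.

## 4 Comparison of Incomplete Factorizations

Duality turns (2.3) into a statement about configurations of vectors. For a matrix $Y$ with $n$ rows and any number of columns, let

$$\mathcal V_j(Y):=\operatorname{span}\{y_i:i\in P_j\}.$$

**Lemma 4.1** *For every pattern $P$ and every $K$ for which $R_K$ is defined,*

$$\operatorname{err}_P(K)^2=\max_{\|R_KY\|_F=1}\ \sum_j\operatorname{dist}\big((R_KY)_j,\mathcal V_j(Y)\big)^2.\tag{4.1}$$

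**Proof.** Put $Z:=I-\hat RR_K^{-1}$. Then $\|Z\|^2$ is the maximum of $\operatorname{tr}(ZWZ^T)$ over the compact convex set of matrices $W\succeq0$ with unit trace. This function is continuous, convex in $\hat R$ and linear in $W$. By the minimax theorem of Sion (1958), minimization and maximization may be exchanged.

The admissible $W$ are the matrices $(R_KY)(R_KY)^T$ with $\|R_KY\|_F=1$. For those,

$$\operatorname{tr}(ZWZ^T)=\|R_KY-\hat RY\|_F^2.$$

The rows of $\hat R$ may be chosen independently, and $(\hat RY)_j$ ranges over $\mathcal V_j(Y)$. □

**Theorem 4.2** *Let $A$ be a symmetric M-matrix and let $P$ be any pattern. Then*

$$\operatorname{err}_P(K)\le7\sqrt{\operatorname{err}_P(A)}\qquad\text{for every }K\in\Omega(A).$$

**Proof.** Write $\eta:=\operatorname{err}_P(A)$, $Q:=R_A$ and $R:=R_K$. Since $\operatorname{err}_P(K)\le1$, we may assume that $\eta\le1/49$. By (3.2), for $i>j$ we may write

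$$q_{ji}=-h_{ji},\qquad r_{ji}=-h_{ji}t_{ji},\qquad h_{ji}\ge0,\quad|t_{ji}|\le1.$$

Fix $Y$ with $\|RY\|_F=1$, and let $g_j:=\operatorname{dist}((RY)_j,\mathcal V_j(Y))$. By Lemma 4.1, it suffices to show that $\|g\|\le7\sqrt\eta$.

*A configuration for $A$.* Write $y_i=\xi_iu_i$, where $\xi_i=\|y_i\|$ and $u_i$ is a unit vector, chosen arbitrarily if $y_i=0$. Put

$$c_{ik}:=\langle u_i,u_k\rangle,\qquad\Phi_i:=\xi_iu_iu_i^T.$$

Regard the matrices $\Phi_i$, with the Frobenius inner product, as the rows of a matrix $\Phi$. Then $\langle\Phi_i,\Phi_k\rangle=\xi_i\xi_kc_{ik}^2$.

For $i\ne k$ we have $a_{ik}\le0$, $1\ge|c_{ik}|$ and $1+c_{ik}^2\ge2|c_{ik}|$. For $i=k$ the last two relations are equalities. Moreover, (2.1) and (3.3) give $\sum_{i,k}a_{ik}\xi_i\xi_k|c_{ik}|\le9$. Therefore

$$\|Q\xi\|^2=\sum_{i,k}a_{ik}\xi_i\xi_k\le9,\qquad\|Q\xi\|^2+\|Q\Phi\|_F^2=\sum_{i,k}a_{ik}\xi_i\xi_k(1+c_{ik}^2)\le18.\tag{4.2}$$

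Let $f_j:=\operatorname{dist}((Q\Phi)_j,\mathcal V_j(\Phi))$. Lemma 4.1, applied to $A$, yields

$$\|f\|\le\eta\|Q\Phi\|_F\le3\sqrt2\,\eta.\tag{4.3}$$

*A bound for one row.* Fix $j$ with $g_j>0$. There is a unit vector $v$ orthogonal to $\mathcal V_j(Y)$ such that $g_j=|\langle v,(RY)_j\rangle|$. Because $j\in P_j$,

$$g_j=\Big|\sum_{i>j}h_{ji}t_{ji}\langle v,y_i\rangle\Big|.$$

For $i\in P_j$ we have $\Phi_iv=\langle v,y_i\rangle u_i=0$. Hence every matrix in $\mathcal V_j(\Phi)$ annihilates $v$, and

$$f_j\ge\|(Q\Phi)_j\,v\|=\Big\|\sum_{i>j}h_{ji}\langle v,y_i\rangle u_i\Big\|.$$

Taking the inner product of the last vector with $u_j$, and then with $v$, gives

$$\Big|\sum_{i>j}h_{ji}c_{ji}\langle v,y_i\rangle\Big|\le f_j,\qquad\sum_{i>j}h_{ji}\xi_i\langle v,u_i\rangle^2\le f_j.\tag{4.4}$$

Now split $t_{ji}=c_{ji}+(t_{ji}-c_{ji})$. The first inequality in (4.4) bounds the contribution of $c_{ji}$. The second, with the Cauchy–Schwarz inequality, bounds the rest:

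$$g_j\le f_j+f_j^{1/2}\Big(\sum_{i>j}h_{ji}\xi_i(t_{ji}-c_{ji})^2\Big)^{1/2}.$$

Since $(t-c)^2\le2(1-tc)$ whenever $|t|,|c|\le1$, we obtain

$$g_j\le f_j+(2\sigma_jf_j)^{1/2},\qquad\sigma_j:=\sum_{i>j}h_{ji}\xi_i(1-t_{ji}c_{ji})\ge0.\tag{4.5}$$

This also holds when $g_j=0$.

*Summation.* By the definitions of $h_{ji}$ and $t_{ji}$,

$$\langle(RY)_j,u_j\rangle-(Q\xi)_j=(r_{jj}-q_{jj})\xi_j+\sigma_j\ge\sigma_j.$$

Together with (4.2), this gives $\|\sigma\|\le\|RY\|_F+\|Q\xi\|\le4$. Finally, (4.3) and (4.5) yield

$$\|g\|\le\|f\|+(2\|\sigma\|\|f\|)^{1/2}\le3\sqrt2\,\eta+(24\sqrt2\,\eta)^{1/2}\le7\sqrt\eta,$$

where the last step uses $\sqrt\eta\le1/7$. □

The square root is necessary even for well-conditioned matrices.

**Proposition 4.3** *For every multiple $d\ge8$ of $4$, there are a symmetric M-matrix $A$, a symmetric $K\in\Omega(A)$ and a pattern $P$ such that*

$$\operatorname{err}_P(A)\le\frac{\sqrt2}{d},\qquad\operatorname{err}_P(K)\ge\frac1{\sqrt{18d}}.$$

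**Proof.** Let $\Gamma$ be the group, under entrywise multiplication, of vectors in $\{\pm1\}^d$ with an even number of negative entries, and let $N:=|\Gamma|$. Define matrices indexed by $\Gamma$ by $W:=\mathbf 1\mathbf 1^T/N$ and $C_{ab}:=\operatorname{sign}\langle a,b\rangle/(2N)$. Put

$$A:=\begin{bmatrix}I&-W/2\\-W/2&I\end{bmatrix},\qquad K:=\begin{bmatrix}I&C\\C^T&-I\end{bmatrix}.$$

Then $A\succeq\frac12I$ is an M-matrix, $K\in\Omega(A)$ and $\|C\|\le\frac12$. Row $a$ of the first block of $P$ contains the diagonal and those $b$ in the second block with $\langle a,b\rangle=0$. The rows of the second block contain the full upper triangle.

Let $O$ be the matrix that averages a function on $\Gamma$ over the vectors $b$ orthogonal to $a$. It is convolution with the uniform distribution on vectors $z$ having exactly $d/2$ negative entries. Its eigenvalues are the means of the characters $\prod_{i\in S}z_i$, where $S\subseteq\{1,\dots,d\}$. The sets with $|S|=0$ or $d$ give the trivial character of $\Gamma$.

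By symmetry, such a mean is the coefficient of $s^{|S|}$ in $(1-s^2)^{d/2}$, divided by $\binom d{|S|}$. It vanishes for odd $|S|$. For $|S|=2l$ with $0<l<d/2$, its modulus is

$$\binom{d/2}{l}\Big/\binom d{2l}\le1\Big/\binom{d/2}{l}\le\frac2d.$$

Hence $\|O-W\|\le2/d$. The first block row of $R_A$ is $[\,I\ \ {-W/2}\,]$, and replacing $W$ by $O$ produces a matrix with pattern $P$. Since $\|R_A^{-1}\|\le\sqrt2$, the first bound follows.

For the second bound, let $Y$ have zero rows in the first block and rows $b/\sqrt d$ in the second block $Y_2$. The Schur complement of the first block of $K$ is $-(I+C^TC)$, so

$$\|R_KY\|_F^2=\|Y_2\|_F^2+2\|CY_2\|_F^2\le3N/2.$$

For $a$ in the first block, the unit vector $a/\sqrt d$ is orthogonal to $\mathcal V_a(Y)$. Its inner product with $(R_KY)_a$ is $\mathbb E|\zeta|/(2d)$, where $\zeta:=\langle a,b\rangle$ and $b$ is uniform on $\Gamma$.

Any four coordinates of $b$ are independent, so $\mathbb E\zeta^2=d$ and $\mathbb E\zeta^4\le3d^2$. Hölder's inequality gives

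$$\mathbb E|\zeta|\ge(\mathbb E\zeta^2)^{3/2}(\mathbb E\zeta^4)^{-1/2}\ge\sqrt{d/3}.$$

The squared distances in Lemma 4.1 thus sum to at least $N/(12d)$. Dividing by $3N/2$ completes the proof. □

Theorem 4.2 says nothing when $\operatorname{err}_P(A)\ge1/49$. For symmetric M-matrices in $\Omega(A)$, which include all nonnegative diagonal shifts of $A$, a comparison also holds for such coarse patterns.

**Proposition 4.4** *If $K\ge A$ is a symmetric M-matrix, then for every pattern $P$,*

$$1-\operatorname{err}_P(K)^2\ge\tfrac1{25}\big(1-\operatorname{err}_P(A)^2\big).$$

**Proof.** Keep the notation $Q$, $R$, $Y$, $\xi$, $u_j$ of the proof of Theorem 4.2, with $\|RY\|_F=1$. Let $\Pi$ project row $j$ of a matrix onto $\mathcal V_j(Y)$, and let $p_j:=\|(\Pi RY)_j\|$. Put $\mu:=(1-\operatorname{err}_P(A)^2)^{1/2}$. By Lemma 4.1 and the Pythagorean theorem, $\mu\|QY\|_F\le\|\Pi QY\|_F$, and it suffices to prove that $\mu\le5\|p\|$.

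The off-diagonal entries of $R$ are nonpositive. If $\xi_j>0$, then $u_j\in\mathcal V_j(Y)$, and so $(R\xi)_j\le\langle(RY)_j,u_j\rangle\le p_j$. If $\xi_j=0$, then $(R\xi)_j\le0$. Since $R^{-1}\ge0$, we obtain $\xi\le w:=R^{-1}p$.

By (3.2), $R-Q\ge0$. Also $w^TAw\le w^TKw=\|p\|^2$, because $w\ge0$. Hence

$$\|(R-Q)Y\|_F\le\|(R-Q)w\|\le\|Rw\|+\|Qw\|\le2\|p\|.$$

It follows that $\mu\|QY\|_F\le3\|p\|$ and $1\le\|QY\|_F+2\|p\|$. Therefore $\mu\le5\|p\|$. □

## 5 A Limited-Memory Pattern

We now construct a small pattern for $A$. For a positive diagonal matrix $V$ we have $R_{VAV}=R_AV$, so $\operatorname{err}_P(VAV)=\operatorname{err}_P(A)$. Taking $V=\operatorname{diag}(A^{-1}\mathbf 1)$, we may assume that $A\mathbf 1\ge0$.

A symmetric M-matrix $S$ with $S\mathbf 1\ge0$ describes a weighted graph with one extra vertex $0$:

$$x^TSx=\sum_{\{i,k\}}w_{ik}(x_i-x_k)^2,\qquad w_{ik}=-s_{ik},\quad w_{i0}=(S\mathbf 1)_i,\quad x_0:=0.$$

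We call the summand the energy of the edge $\{i,k\}$.

Eliminating an index $j$, with pivot $d_j=\sum_iw_{ji}$, removes its edges and adds the weight $w_{ji}w_{jk}/d_j$ to each pair of its neighbors. The total energy decreases by $(Qx)_j^2$, where $Q$ is the Cholesky factor and

$$(Qx)_j=d_j^{-1/2}\sum_iw_{ji}(x_j-x_i).\tag{5.1}$$

Define $B_j$ by $x^TB_jx:=\sum_iw_{ji}(x_j-x_i)^2$. Here and in (5.1), the weights are those present when $j$ is eliminated.

Like Kyng et al. (2016), we eliminate strongly diagonally dominant subsets in turn.

**Lemma 5.1** *Let $S$ be as above and of order $\nu$. One can find in polynomial time a set $I$ of at least $\nu/4$ indices such that, if $I$ is eliminated first in any order, then $\sum_{j\in I}B_j\preceq10S$.*

**Proof.** Scan the indices in increasing order. Give each one whichever of two colors carries at most half of its weight to earlier indices. Produce a second coloring in the same way in decreasing order. Let $I$ be the largest of the four classes defined by the pair of colors, and let $\bar I$ consist of all other vertices, including $0$.

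Each $i\in I$ has at most as much weight to $I$ as to $\bar I$. This persists as indices of $I$ are eliminated. Indeed, eliminating $j$ removes $w_{ij}$ from the weight of $i$ to $I$ and returns at most $w_{ij}$, while weights to $\bar I$ can only grow.

Fix $x$ and consider the elimination of $j\in I$. Let $\omega$ and $\bar\omega$ be its current weights to $I$ and $\bar I$, so that $\omega\le d_j/2\le\bar\omega$. Let $\alpha_j$ be the energy of its edges to $I$, and let $\beta_j$ be the energy added inside $\bar I$.

For a set $N$ of neighbors with total weight $w_N$ and weighted mean value $m_N$, the energy added inside $N$ is

$$\frac{w_N}{d_j}\sum_{i\in N}w_{ji}(x_i-m_N)^2.\tag{5.2}$$

The energy added inside $I$ is therefore at most $\alpha_j/2$, whereas $\alpha_j$ is removed. Edges inside $\bar I$ are never removed while $I$ is eliminated. Consequently

$$\sum_{j\in I}\alpha_j\le2x^TSx,\qquad\sum_{j\in I}\big((Qx)_j^2+\beta_j\big)\le x^TSx.\tag{5.3}$$

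Let $m:=m_{\bar I}$. By (5.2),

$$x^TB_jx=\alpha_j+\bar\omega(x_j-m)^2+(d_j/\bar\omega)\beta_j.$$

By (5.1), $\bar\omega(x_j-m)=d_j^{1/2}(Qx)_j-\sum_{i\in I}w_{ji}(x_j-x_i)$. Squaring and using the Cauchy–Schwarz inequality gives

$$\bar\omega^2(x_j-m)^2\le2d_j(Qx)_j^2+2\omega\alpha_j.$$

Hence $x^TB_jx\le3\alpha_j+4(Qx)_j^2+2\beta_j$. Summing over $j$ and using (5.3) completes the proof. □

**Lemma 5.2** *Let $v_1,\dots,v_l$ be finitely supported random vectors in $\mathbb R^\nu$ with second moments $B_j=\mathbb Ev_jv_j^T$. Suppose that $\sum_jB_j\preceq B$ with $B$ positive definite, and let $k\ge1$ be an integer. Then there are averages $\hat v_j$ of $k_j$ points from the support of $v_j$, with repetition allowed, such that $z_j:=\hat v_j-\mathbb Ev_j$ satisfy*

$$\sum_jz_jz_j^T\preceq\frac4kB,\qquad\sum_jk_j\le k(l+3\nu).$$

**Proof.** Set $M_0:=B/k$. Given a positive definite $M_{j-1}$, define

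$$N_j:=M_{j-1}+\frac3kB_j,\qquad\tau_j:=\operatorname{tr}(N_j^{-1}B_j),\qquad k_j:=\max(k,\lceil2\tau_j\rceil).$$

Choose $k_j$ support points one at a time, each minimizing the $N_j^{-1}$-norm of the running sum of deviations from $\mathbb Ev_j$. A random point would increase the squared norm by at most $\tau_j$ on average, so the best point does no worse. Therefore

$$z_j^TN_j^{-1}z_j\le\tau_j/k_j\le\tfrac12.$$

It follows that $M_j:=N_j-z_jz_j^T$ is positive definite, and

$$\log\det M_j\ge\log\det N_j+\log(1-\tau_j/k_j)\ge\log\det N_j-2\tau_j/k.$$

Concavity of $\log\det$ gives $\log\det M_{j-1}\le\log\det N_j-3\tau_j/k$. Thus each step increases $\log\det M_j$ by at least $\tau_j/k$.

At the end we have

$$0\prec M_l\preceq\frac4kB-\sum_jz_jz_j^T.$$

This proves the first claim. It also shows that $M_l\preceq4M_0$, whence $\sum_j\tau_j\le k\nu\log4$. The second claim follows from $k_j\le k+2\tau_j$ and $2\log4<3$. □

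The two lemmas combine into the following procedure.

**Algorithm 5.1** Analysis of the comparison bound

**Require:** a symmetric M-matrix $A$ with $A\mathbf 1\ge0$, and $0<\eta<1$.

Set $S:=A$. For $s=0,1,\dots$, until no index remains:

1. Choose $I$ by Lemma 5.1, append it to the ordering, and eliminate it exactly.
2. For $j\in I$, let $v_j=d_j^{1/2}(e_j-e_i)$ with probability $w_{ji}/d_j$, where $e_0:=0$.
3. Apply Lemma 5.2 with $B=10S$ and $k=k^{(s)}:=\lceil320\,\eta^{-2}(8/7)^s\rceil$.
4. Let $P_j$ consist of $j$ and the support of $\hat v_j$.
5. Replace $S$ with its Schur complement on the remaining indices.

**Proposition 5.3** *Algorithm 5.1 is deterministic and performs a number of operations polynomial in $n$ and $1/\eta$. In its ordering, $\operatorname{err}_P(A)\le\eta$, and the size of $P$ is at most $9000\,n/\eta^2$.*

**Proof.** The operation count is clear from the constructions in Lemmas 5.1 and 5.2.

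By (5.1), $\mathbb Ev_j$ is row $j$ of $Q=R_A$, and $\mathbb Ev_jv_j^T=B_j$. Let $\hat Q$ have rows $\hat v_j$. It has pattern $P$. The quadratic form of each Schur complement is bounded by that of $A$, so

$$\|(\hat Q-Q)x\|^2\le\sum_s\frac{40}{k^{(s)}}\,x^TAx\le\eta^2\|Qx\|^2.$$

At most $(3/4)^sn$ indices remain at stage $s$. The size of $P$ is therefore at most

$$\sum_s4k^{(s)}(3/4)^sn\le4\cdot321\,n\eta^{-2}\sum_s(6/7)^s\le9000\,n\eta^{-2}.\qquad\square$$

**Theorem 5.4** *Let $A$ be a symmetric M-matrix of order $n$, and let $0<\varepsilon<1$. From $A$ and $\varepsilon$ alone one can compute, in a number of operations polynomial in $n$ and $1/\varepsilon$, an ordering and a pattern $P$ of size $O(n/\varepsilon^4)$ such that, in that ordering,*

$$\operatorname{err}_P(K)\le\varepsilon\qquad\text{for every }K\in\Omega(A).$$

*The implied constant is absolute. In particular:*

1. *Every symmetric $K\in\Omega(A)$ has an incomplete LDLᵀ factorization on $P$ that satisfies (2.4).*
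2. *For every $K\in\Omega(A)$ there are nonsingular $\hat R_1$ and $\hat R_2$ with pattern $P$ such that $\|\hat R_1^{-T}K\hat R_2^{-1}-\Sigma\|\le(1-\varepsilon)^{-2}-1$.*

**Proof.** Scale $A$ as at the start of this section, apply Proposition 5.3 with $\eta=\varepsilon^2/49$, and use Theorem 4.2. Item 1 follows from Lemma 2.3.

For item 2, let $\hat R_1=G_1R_{K^T}$ and $\hat R_2=G_2R_K$ attain (2.3) for $K^T$ and $K$. By (2.2), the preconditioned matrix is $G_1^{-T}\Sigma G_2^{-1}$. The bound follows from $\|G_i^{-1}-I\|\le\varepsilon/(1-\varepsilon)$. □

Theorem 4.2 applies to patterns of any origin, so a somewhat larger pattern can be found much faster. Let $\Lambda$ be the Laplacian of a connected graph with $n\ge2$ vertices and $m$ positively weighted edges, and let $0<\eta\le\frac12$. The algorithm of Kyng and Sachdeva (2016) returns an ordering and an upper triangular $\hat R$ with nonnegative diagonal such that, with high probability,

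$$(1-\eta)\Lambda\preceq\hat R^T\hat R\preceq(1+\eta)\Lambda.\tag{5.4}$$

Its expected running time and expected number of entries are $O(\eta^{-2}m\log^3n)$.

**Corollary 5.5** *Let $\Lambda$ be as above and let $0<\varepsilon<1$. One run of that algorithm, with expected time and size $O(\varepsilon^{-4}m\log^5n)$, yields an ordering and a pattern $P$ with the following property. With high probability, $\operatorname{err}_P(K)\le\varepsilon$ simultaneously for all H-matrices $K$ with $\mathcal M(K)\ge\Lambda$.*

**Proof.** Take $\eta=\varepsilon^2/(147\lceil\log_2n\rceil)$, let $P$ be the pattern of $\hat R$ together with the diagonal, and assume (5.4). Then $\hat R\mathbf 1=0$, so the last row of $\hat R$ vanishes.

For $\alpha>0$, the matrix $A_\alpha:=\Lambda+\alpha e_ne_n^T$ is an M-matrix, and (5.4) holds for $A_\alpha$ and $\hat R+\sqrt\alpha\,e_ne_n^T$. Lemma 2.4 gives $\operatorname{err}_P(A_\alpha)\le\varepsilon^2/49$.

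The matrix $K_\alpha:=K+\alpha\operatorname{sign}(k_{nn})e_ne_n^T$ lies in $\Omega(A_\alpha)$, so $\operatorname{err}_P(K_\alpha)\le\varepsilon$. The leading principal submatrices of the H-matrix $K$ are nonsingular, so $R_{K_\alpha}$ tends to the nonsingular matrix $R_K$ as $\alpha\to0$. The minimizers in (2.3) remain bounded, and any limit point proves the claim. □

## 6 Interior-Point Methods

Consider a convex quadratic program with $n$ nonnegative variables, Hessian $H\succeq0$, and $m$ equality constraints with Jacobian $J$. The regularized method of Friedlander and Orban (2012) leads to the matrices studied by Orban (2013):

$$K_2=\begin{bmatrix}H+X^{-1}Z+\rho I&J^T\\J&-\delta I\end{bmatrix},\qquad K_3=\begin{bmatrix}H+\rho I&J^T&-Z^{1/2}\\J&-\delta I&0\\-Z^{1/2}&0&-X\end{bmatrix}.$$

The positive diagonal matrices $X$ and $Z$ change at each iteration, and the entries of $X^{-1}Z$ may approach zero or infinity.

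**Corollary 6.1** *Let $\rho_0\ge0$, $\delta_0>0$ and $0<\varepsilon<1$. In each case below there are a fixed ordering and a fixed pattern $P$ such that $\operatorname{err}_P(K_2)\le\varepsilon$ for all positive diagonal $X$ and $Z$ and all $\rho\ge\rho_0$.*

1. *The matrix $K_0:=\begin{bmatrix}H+\rho_0I&J^T\\J&-\delta_0I\end{bmatrix}$ is an H-matrix. The pattern has size $O((n+m)/\varepsilon^4)$ and serves all $\delta\ge\delta_0$.*
2. *The matrix $H+\rho_0I$ is an H-matrix. The pattern has size $O(n/\varepsilon^4)+m(n+m)$ and serves all $J$ and all $\delta>0$.*

*The same statements hold for $K_3$ with $n$ additional entries.*

**Proof.** In case 1, $K_2\in\Omega(\mathcal M(K_0))$, and Theorem 5.4 applies.

In case 2, $K_2$ is SQD, so $R_{K_2}$ exists. Order the multipliers last and apply Theorem 5.4 to $\mathcal M(H+\rho_0I)$. If $R_{11}$ is the leading block of $R_{K_2}$, we obtain a matrix $GR_{11}$ with the resulting pattern and $\|I-G\|\le\varepsilon$. Add to the pattern all upper triangular positions in the last $m$ columns. Then $\operatorname{blkdiag}(G,I)R_{K_2}$ has the enlarged pattern and relative error at most $\varepsilon$.

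For $K_3$, order the third block first and keep its $n$ rows of the factor exactly. Each has one off-diagonal entry, and the Schur complement is $K_2$. Replace the trailing block $R_{K_2}$ with its approximation $G'R_{K_2}$. The result is $\operatorname{blkdiag}(I,G')R_{K_3}$, which has the same relative error. □

By Lemma 2.3 with $\varepsilon=1/4$, these factors let MINRES reduce the preconditioned residual by a factor $\tau\in(0,\frac12)$ in $O(\log(1/\tau))$ iterations. The bound is independent of the dimension and of the iterate. Neither strict complementarity nor proximity to the central path is needed, and $K_3$ need not be an H-matrix.

The hypotheses are restrictive, however. Case 1 requires enough diagonal weight to dominate $J$, and case 2 gives linear size only when $m$ is bounded. Both cover bound-constrained problems whose Hessian is an H-matrix, with no regularization.

The common comparison bound cannot be replaced with a common graph. Recall that a position $(i,j)$ with $i>j$ belongs to the exact fill pattern of a graph if and only if some path joins $j$ to $i$ with all interior vertices smaller than $j$ (Rose, Tarjan, and Lueker, 1976).

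**Proposition 6.2** *Suppose that $P$ omits a position of the exact fill pattern of a graph on $\{1,\dots,n\}$. For every $\tau>0$ there is a strictly diagonally dominant symmetric M-matrix $K$, with off-diagonal entries only on that graph, such that $\hat R^{-T}K\hat R^{-1}$ has condition number at least $\tau/n^2$ for every nonsingular $\hat R$ with pattern $P$.*

**Proof.** Let $i\notin P_j$ be the omitted position, let $\Lambda$ be the Laplacian of a corresponding path, and put $K:=I+\tau\Lambda$. If the condition number is $\kappa$, we may scale $\hat R$ so that $K\preceq\hat R^T\hat R\preceq\kappa K$.

The $j$-th pivot of a positive definite matrix is the minimum of its quadratic form subject to $x_j=1$ and $x_l=0$ for $l>j$. Any such $x$ drops from $1$ to $0$ along the path, so $x^TKx\ge\tau/n$. Hence $\hat r_{jj}^2\ge\tau/n$.

Now let $x$ be the indicator vector of the path. Since $i\notin P_j$, we have $(\hat Rx)_j=\hat r_{jj}$. Therefore $\tau/n\le\|\hat Rx\|^2\le\kappa\,x^TKx\le\kappa n$. □

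## 7 Concluding Remarks

For exact SQD factorizations, the graph of the matrix suffices to fix the ordering and the storage. For incomplete factorizations of uniform quality, Proposition 6.2 shows that the graph alone permits no saving. A symmetric M-matrix bounding the comparison matrices from below suffices to fix a pattern of linear size. The comparison matrix thus controls attainable accuracy as well as existence and stability.

The main open problem is the cost of the numerical phase. Problem (2.3) takes the exact factor as data, and our constants are far too large for direct use. We do not know whether accurate entries on the fixed pattern can be computed in nearly linear time for every member of $\Omega(A)$.

Three further questions remain. The loss in Theorem 4.2 is unavoidable for general patterns, but a pattern designed for the whole family might need fewer than order $n/\varepsilon^4$ entries. We do not know whether Proposition 4.4 extends to arbitrary signs. Finally, our proofs require $A$ to be symmetric, and an unsymmetric comparison bound appears to call for a different argument.

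## References

S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani, and N. Vishnoi. Unique games on expanding constraint graphs are easy. In *Proceedings of STOC*, 2008.

O. Axelsson. *Iterative Solution Methods*. Cambridge University Press, 1994.

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

S. Bellavia, V. De Simone, D. di Serafino, and B. Morini. A preconditioning framework for sequences of diagonally modified linear systems arising in optimization. *SIAM Journal on Numerical Analysis*, 50(6), 2012.

M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In *Proceedings of FOCS*, 2018.

M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *Proceedings of APPROX/RANDOM*, 2016.

Z. Drmač, M. Omladič, and K. Veselić. On the perturbation of the Cholesky factorization. *SIAM Journal on Matrix Analysis and Applications*, 15(4), 1994.

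A. Edelman and W. F. Mascarenhas. On Parlett's matrix norm inequality for the Cholesky decomposition. *Numerical Linear Algebra with Applications*, 2(3), 1995.

M. Feischl. Inf-sup stability implies quasi-orthogonality. *Mathematics of Computation*, 91, 2022. arXiv:2008.12198.

M. P. Friedlander and D. Orban. A primal-dual regularized interior-point method for convex quadratic programs. *Mathematical Programming Computation*, 4(1):71–107, 2012.

P. E. Gill, M. A. Saunders, and J. R. Shinnerl. On the stability of Cholesky factorization for symmetric quasidefinite systems. *SIAM Journal on Matrix Analysis and Applications*, 17(1):35–46, 1996.

A. Greenbaum. *Iterative Methods for Solving Linear Systems*. SIAM, 1997.

C. Greif, S. He, and P. Liu. SYM-ILDL: Incomplete LDLᵀ factorization of symmetric indefinite and skew-symmetric matrices. *ACM Transactions on Mathematical Software*, 44(1), 2017. arXiv:1505.07589.

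E. Heiman, G. Schechtman, and A. Shraibman. Deterministic algorithms for matrix completion. *Random Structures & Algorithms*, 45(2), 2014.

R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. A. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. In *Proceedings of STOC*, 2016. arXiv:1512.01892.

R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple. In *Proceedings of FOCS*, 2016. arXiv:1605.02353.

C.-J. Lin and J. J. Moré. Incomplete Cholesky factorizations with limited memory. *SIAM Journal on Scientific Computing*, 21(1):24–45, 1999.

T. A. Manteuffel. An incomplete factorization technique for positive definite linear systems. *Mathematics of Computation*, 34(150):473–497, 1980.

J. A. Meijerink and H. A. van der Vorst. An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix. *Mathematics of Computation*, 31(137):148–162, 1977.

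A. Messaoudi. On the stability of the incomplete LU-factorizations and characterizations of H-matrices. *Numerische Mathematik*, 69(3):321–331, 1995.

G. Meurant. On the incomplete Cholesky decomposition of a class of perturbed matrices. *SIAM Journal on Scientific Computing*, 23(2), 2001.

D. Orban. Limited-memory LDLᵀ factorization of symmetric quasi-definite matrices. *Les Cahiers du GERAD* G-2013-87, 2013. Journal version: *Numerical Algorithms*, 70(1):9–41.

D. J. Rose, R. E. Tarjan, and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5(2), 1976.

J. Scott and M. Tůma. On signed incomplete Cholesky factorization preconditioners for saddle-point systems. *SIAM Journal on Scientific Computing*, 36(6), 2014.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

R. J. Vanderbei. Symmetric quasidefinite matrices. *SIAM Journal on Optimization*, 5(1):100–113, 1995.

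R. S. Varga, E. B. Saff, and V. Mehrmann. Incomplete factorizations of matrices and connections with H-matrices. *SIAM Journal on Numerical Analysis*, 17(6), 1980.
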